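# Volatility and stochasticity beyond the Gaussian: dispersion and the value of exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An option can be uncertain because its value drifts (volatility) or because its outcomes are noisy (stochasticity). Piray (2026) proved that in Gaussian state-space bandits these two sources move the Gittins exploration bonus in opposite directions, and left non-Gaussian models open. We prove the asymmetry for all random-walk bandits with log-concave prior, innovations and noise, with the dispersive order in place of variance. More dispersed innovations raise the bonus strictly. More dispersed noise never raises it, and this condition is exact: two log-concave noise laws give uniformly ordered bonuses if and only if they are ordered by dispersion. We also show that adding any independent martingale to a Gaussian arm, including one with jumps or heavy tails, cannot lower its bonus. The asymmetry is not distribution-free. If any one of the three laws may fail to be log-concave, extra Gaussian volatility can lower the bonus.

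## 1 Introduction

The value of exploring an option depends on why the option is uncertain. Piray [1] made this precise for an arm whose mean reward follows a Gaussian random walk and is observed in Gaussian noise. The exploration bonus in its Gittins index is nondecreasing in the innovation variance and nonincreasing in the noise variance. He asked what happens for non-Gaussian laws and change-point dynamics, and suggested that both directions should persist whatever the parametric form.

We show that they persist throughout the log-concave class, which includes the Laplace, logistic, uniform, exponential and Gumbel laws. Outside this class, the volatility effect can reverse.

The Gaussian proofs do not reach this class. The proof for volatility uses the Kalman filter, which reduces the belief to a mean and a deterministic variance. In general the belief has no finite-dimensional summary. The proof for stochasticity obtains the noisier arm by adding independent noise to the cleaner one. This is already impossible for uniform noise on $[-1,1]$ and on $[-3/2,3/2]$, because only the first characteristic function vanishes at $\pi$.

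Our approach is to deform one observation process continuously into another. Suppose that, at any given observed value, the deformation pushes the observation up more when the hidden state is higher. An agent who keeps her old policy then revises her borderline decisions in the right direction on average. We prove that this holds over any horizon, even while the hidden state moves. Reducing the dispersion of the noise and increasing the dispersion of the state are both deformations of this kind.

Our contributions are: (i) a necessary and sufficient condition for one log-concave noise law to always give at least as large a bonus as another; (ii) strict monotonicity of the bonus in volatility for all log-concave random-walk arms, and in the dispersion of an arbitrary prior; (iii) a comparison theorem for arbitrary martingale perturbations of a Gaussian arm; (iv) counterexamples that mark the limits of the volatility result. Items (i) and (ii) contain Theorems 2 and 3 and Lemma 4 of [1].

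## 2 Related work

**Monotonicity of the Gittins index.** For a constant unknown mean, Gittins and Wang [2] and Yao [3] proved monotonicity results for normal arms. Yu [4] treated exponential families with conjugate priors. For normal observations, he also compared a general prior with a normal one in the relative log-concavity order. Our proof of Theorem 5 adapts his convex-order argument to a moving state. Piray [1] introduced drift, and his results are the strongest we know of for the index of a drifting arm.

**Volatility and stochasticity.** Liu [5] shows that one reward process can be split into drift and noise in many ways, and that the split affects Thompson sampling and UCB. That work holds the reward process fixed. We compare different reward processes.

**Comparison of experiments.** Lehmann [6] showed that the dispersive order ranks log-concave location experiments in static monotone decision problems. Comparing experiments along a path is an idea found in Persico [7] and in Di Tillio, Ottaviani and Sørensen [8], where the state is fixed.

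The closest precedents for the sufficiency half of Theorem 1 are due to Krishnamurthy. In [9] he uses Lehmann's order, with further structural conditions, to compare sensors in finite-state partially observed control problems. In [10] he obtains convex ordering of posterior means over any horizon for a fixed state, but only over one filtering step for a moving state. For additive log-concave noise and affiliated dynamics, Section 4.2 removes that restriction.

**Soft dynamic programming.** We smooth the Bellman recursion as in control-as-inference [11]. Here the smoothing is only a proof device, and we remove it by a limit.

## 3 Problem setting

Fix a discount factor $\gamma\in(0,1)$. An arm has latent states $x_1,x_2,\dots$ with $\sum_n\gamma^nE|x_n|<\infty$, and rewards
$$r_n=x_n+\epsilon_n .$$
The $\epsilon_n$ are iid copies of a mean-zero variable $\epsilon$ with a density, and are independent of the states. We write $\mathcal F_n=\sigma(r_{1:n})$.

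In a *random-walk arm*, $x_n=x_{n-1}+\xi_n$. The initial state $x_0$ is integrable, and the $\xi_n$ are iid copies of a mean-zero innovation $\xi$, independent of $x_0$. The model of [1] takes $x_0\sim N(m,P)$, $\xi\sim N(0,v)$ and $\epsilon\sim N(0,s)$.

A law is *log-concave* if it has a log-concave density. For priors and innovations we also count point masses as log-concave. Let $Q_X$ denote the quantile function of $X$. The *dispersive order* is
$$X\preceq Y\quad\Longleftrightarrow\quad Q_Y-Q_X\text{ is nondecreasing on }(0,1).$$
Thus any two quantiles of $Y$ are at least as far apart as those of $X$. For Gaussian laws this is the order of variances.

A density $p$ on $\mathbb R^N$, with respect to a product of $\sigma$-finite measures, is $\mathrm{MTP}_2$ if $p(y\vee y')\,p(y\wedge y')\ge p(y)\,p(y')$. We call a latent process *affiliated* if each $x_{1:N}$ is an $L^1$ limit of vectors with $\mathrm{MTP}_2$ densities.

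A random walk with log-concave innovation density $q$ is affiliated for every prior. Indeed, $x_{1:N}$ has the $\mathrm{MTP}_2$ density $\prod_{k\ge2}q(x_k-x_{k-1})$ with respect to $\mathrm{Law}(x_1)\otimes\mathrm{Leb}^{N-1}$. A constant state is a limit of such walks. Other examples are AR(1) processes with nonnegative coefficient and log-concave innovations, and two-state chains whose switching probabilities sum to at most one.

## 4 Dispersion and the value of exploration

We first recall the bonus, and then treat stochasticity and volatility in turn. The proofs are in Appendix A.

### 4.1 The retirement problem and its bonus

Against a retirement salary $\lambda$, the advantage of pulling at least once is
$$W(\lambda)=\sup_{\tau\ge1}E\sum_{n=1}^{\tau}\gamma^{n-1}(x_n-\lambda),$$
where $\tau\le\infty$ ranges over stopping times of $(\mathcal F_n)$. We may write $x_n$ in place of $r_n$ because $\{\tau\ge n\}$ is independent of $\epsilon_n$. The function $W$ is continuous and strictly decreasing. Its zero is the Gittins index [12],
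$$\lambda^*=\sup_{\tau\ge1}\frac{E\sum_{n\le\tau}\gamma^{n-1}x_n}{E\sum_{n\le\tau}\gamma^{n-1}}. \tag{1}$$
As in [1], the *exploration bonus* is $B=\lambda^*-Ex_1\ge0$. It is unchanged when a constant is added to all states. For a random-walk arm we write $B(x_0,\xi,\epsilon)$.

### 4.2 More dispersed noise lowers the bonus

**Theorem 1 (Stochasticity).** *Let $\epsilon$ and $\tilde\epsilon$ be log-concave noises. The following are equivalent.*

*(a) $\epsilon\preceq\tilde\epsilon$.*

*(b) For every $\gamma$ and every affiliated latent process, the bonus under $\tilde\epsilon$ is at most the bonus under $\epsilon$.*

*(c) The inequality in (b) holds for every $\gamma$ and every constant latent state taking at most three values.*

To prove (b), we join the two noise laws by a path of log-concave laws along which the quantiles contract. For a fixed observation, a higher state means a lower noise realization, which the contraction moves up by more. For the converse, a three-point prior detects any pair of quantiles that violates the order.

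The proof also applies to filtering. Under (a), for every affiliated latent process and every $n$, the posterior mean $E[x_n\mid\mathcal F_n]$ is larger in the convex order under $\epsilon$ than under $\tilde\epsilon$.

### 4.3 More dispersed drift raises the bonus

**Theorem 2 (Volatility).** *Let $x_0,\xi,\tilde\xi,\epsilon$ be log-concave, with $\xi\preceq\tilde\xi$. Then, for every $\gamma$,*
$$B(x_0,\xi,\epsilon)\le B(x_0,\tilde\xi,\epsilon),$$
*with equality only if $\xi$ and $\tilde\xi$ have the same law.*

The main step compares two initial beliefs, with no assumption on their shape.

**Lemma 3 (Initial uncertainty).** *Consider two random walks started from integrable first states $x_1\preceq\tilde x_1$. Suppose they share a log-concave law for the later innovations and a log-concave noise law. Then their bonuses satisfy $B\le\tilde B$, strictly unless the laws of $x_1$ and $\tilde x_1$ are translates.*

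Spreading the initial belief makes the observations more useful. It also raises the payoffs on those histories where the agent tends to keep pulling. We prove these two effects separately, and the second gives strictness. Theorem 2 then follows because a log-concave posterior passes the extra dispersion of each innovation on to the next predictive belief.

**Corollary 4.** *Let $X,\xi,\epsilon$ have mean zero and log-concave densities, and let $Z$ be an independent standard normal variable.*

*(a) $B(m+\sqrt P X,\sqrt v\,\xi,\sqrt s\,\epsilon)$ is strictly increasing in $P\ge0$ and $v\ge0$, and nonincreasing in $s>0$.*

*(b) For log-concave $x_0$, the bonus $B(x_0,\xi+\sqrt vZ,\epsilon)$ is strictly increasing in $v\ge0$. This also holds with $\xi=0$.*

The Gaussian case of (a) gives the monotonicity results of [1], with strictness added for $P$ and $v$.

### 4.4 Jumps and heavy tails

When the baseline arm is Gaussian, the added volatility need not be log-concave or Markov.

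**Theorem 5 (Martingale volatility).** *Let $(x_n)$ be the state of a Gaussian random-walk arm with Gaussian noise. Let $(w_n)$ be a mean-zero martingale, independent of the arm, with $\sum_n\gamma^nE|w_n|<\infty$. Then the arm with states $x_n+w_n$ and the same noise has a bonus at least as large.*

This covers additive change points, heavy-tailed shocks and stochastic volatility. Ignoring such a component never overstates the bonus.

## 5 Where the asymmetry fails

In Theorem 2, the dispersive order cannot be replaced by the order of variances, or even by the convex order. In Corollary 4(b), none of the three log-concavity assumptions can be dropped.

**Proposition 6.** *In each of (a)–(c) there is an example in which the stated change strictly lowers the bonus for all sufficiently small $\gamma$.*

*(a) The initial state is known and the noise is Gaussian. A Gaussian innovation is replaced by a log-concave mean-preserving spread of it.*

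*(b) The prior has two atoms, and the innovations and noise are Gaussian. The variance $v$ is raised.*

*(c) The prior and noise are Gaussian, and the innovation is $\xi+\sqrt vZ$ with $\xi$ two-valued. The variance $v$ is raised.*

*The reversal can also be arbitrarily large, at any discount factor.*

*(d) Take prior $N(0,P)$ and innovations $N(0,v)$. For every $\gamma$, $P$ and $\kappa>0$, there are a smooth symmetric noise density and $v'>1$ such that $B|_{v=v'}<\kappa\,B|_{v=1}$.*

The proof is in Appendix B. In (b)–(d), the extra drift blurs structure that the agent had been using to identify the state.

## 6 Discussion

The opposing effects of volatility and stochasticity do not depend on Gaussian conjugacy. They hold for all log-concave random-walk arms once uncertainty is measured by dispersion. Proposition 6 shows that some restriction on shape is needed, so the distribution-free extension suggested in [1] is false for volatility.

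Like the theorems of [1], ours concern the retirement index, which gives the optimal policy for rested arms. We make no claim about the Whittle index or the optimal restless policy. We also do not identify the weakest order on innovations for which Theorem 2 holds. Theorem 5 compares a jump model with its Gaussian part, and leaves the comparison of two jump models open.

## Appendix A. Proofs of the comparison results

### A.1 Preliminaries

We use three published facts.

- **(F1)** A convolution of log-concave laws is log-concave [13].
- **(F2)** If $X\preceq Y$ and $U$ is log-concave and independent of both, then $X+U\preceq Y+U$ ([14]; [15, Section 3.B]). In particular, $U\preceq U+Y$.
- **(F3)** Bounded nondecreasing functions of a vector with an $\mathrm{MTP}_2$ density have nonnegative covariance (the FKG inequality; see [16]). By truncation, one of the two functions may be merely integrable.

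We also use Chebyshev's inequality. Two nondecreasing functions of one real random variable have nonnegative covariance, and the covariance is positive if neither function is almost surely constant.

**Bounds on the bonus.** For a random-walk arm with $Ex_1=0$, put
$$b_n=\sup_A E[x_n1_A(r_{1:n})]\in[0,E|x_n|],$$
where $A$ ranges over Borel sets. The numerator in (1) equals $\sum_{n\ge1}\gamma^nE[x_n1\{\tau>n\}]$, and the denominator is at least one. Using rules with $\tau\le2$ for the lower bound, we get
$$\frac{\gamma b_1}{1+\gamma}\le B\le\sum_{n\ge1}\gamma^nb_n,\qquad\text{so}\qquad \lim_{\gamma\to0}B/\gamma=b_1. \tag{2}$$
If the noise has density $f$, then $b_1=\int(E[x_1f(r-x_1)])^+dr$.

**Finite horizons.** For integrable, unobserved payoffs $g=(g_1,\dots,g_N)$ and observations $r=r_{1:N}$, let
$$V(g,r)=\sup_{1\le\tau\le N}E\sum_{n\le\tau}g_n .$$
With $\theta(a)=a^+$, define
$$H_{N-1}=g_N,\qquad C_n=E[H_n\mid\mathcal F_n],\qquad H_{n-1}=g_n+\theta(C_n). \tag{3}$$
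Backward induction gives $V=C_0$. It is optimal to stop at the first $n\ge1$ with $C_n\le0$, or at $N$ if there is none. When $g_n=\gamma^{n-1}(x_n-\lambda)$ we write $W_N(\lambda)$ for the value. Summability gives $W_N\to W_\infty:=W$.

**Lemma 7 (Stability).** *Let $r^j=y^j+e^j$, where $e^j$ is independent of $(g^j,y^j)$ and has density $h_j$ on $\mathbb R^N$. Let $g,y,r,h$ be related in the same way. Suppose $g^j\to g$ in $L^1$, $y^j\to y$ in probability, and $h_j\to h$ in $L^1$. Then expected payoffs converge uniformly over stopping rules. If $g^j=g$, the law of $(g,r^j)$ also converges in total variation.*

*Proof.* Put $\rho_j=\|h_j(\cdot-y^j)-h(\cdot-y)\|_1\le2$. Translation is continuous in $L^1$, so $\rho_j\to0$ in probability. For every Borel set $A$,
$$\big|E[g_n^j1_A(r^j)]-E[g_n1_A(r)]\big|\le E|g_n^j-g_n|+E[|g_n|\rho_j]\to0 .$$
The total variation distance is at most $E\rho_j$. ∎

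Call a density $f$ *regular* if it is positive and log-concave, and $\ell=(\log f)'$ exists and is continuous and bounded. The logistic density $k_\eta$ of scale $\eta$ satisfies $|k_\eta'|\le k_\eta/\eta$. Hence, for any log-concave $f$, the density $f*k_\eta$ is regular, and it tends to $f$ in $L^1$ as $\eta\to0$. By (F2), this smoothing preserves the dispersive order.

Call $(g,y,r)$ a *regular problem* if:

- $y\in\mathbb R^N$ has an $\mathrm{MTP}_2$ density $p$;
- each $g_n$ is a bounded nondecreasing function of $y$;
- $r-y$ is independent of $y$ and has iid coordinates with a regular density $f$.

Functions of $y$ need only be defined on a product of intervals that contains $y$ almost surely.

Let $\theta_\delta(a)=\delta\log(1+e^{a/\delta})$. This function is smooth, convex, increasing and 1-Lipschitz. It has bounded second derivative and lies within $\delta\log2$ of $a^+$. Using it in (3) therefore changes each $C_n$ by at most $N\delta\log2$.

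**Lemma 8 (Monotone continuation values).** *In a regular problem with $\theta=\theta_\delta$, we have $C_n=c_n(r_{1:n})$, where $c_n$ is bounded and $C^1$ with bounded nonnegative partial derivatives. Moreover,*
$$\operatorname{Cov}(H_n,\psi\mid\mathcal F_n)\ge0 \tag{4}$$
*for every integrable $\psi=\psi(y,r_{1:n})$ that is nondecreasing in $y$. With $\theta(a)=a^+$, the $c_n$ are still nondecreasing.*

*Proof.* Use backward induction on $n$. By the hypothesis at $n+1$, or directly if $n=N-1$, the function $H_n$ is bounded and nondecreasing in $(y,r_{1:n+1})$. Its derivatives in $r$ are bounded and continuous.

Given $r_{1:n}$, the vector $(y,r_{n+1})$ has density proportional to
$$p(y)\prod_{k\le n+1}f(r_k-y_k).$$
This density is $\mathrm{MTP}_2$ because $f$ is log-concave, so (F3) gives (4).

Define $c_n$ by integrating $H_n$ against this conditional density. Since $f(a+h)\le e^{\|\ell\|_\infty|h|}f(a)$, dominated convergence shows that $c_n$ is $C^1$. For $k\le n$,
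$$\partial_kc_n=E[\partial_{r_k}H_n\mid r_{1:n}]+\operatorname{Cov}\big(H_n,\ell(r_k-y_k)\mid r_{1:n}\big).$$
Both terms are bounded, and the first is nonnegative. The second is nonnegative by (4), because $\ell$ is nonincreasing. The last assertion follows by letting $\delta\to0$. ∎

### A.2 Deforming the observations

**Lemma 9 (Deformation).** *Let $(g,y^t,r^t)$, $0\le t\le1$, be regular problems on one probability space, with the same random payoffs $g$. Assume that:*

*(i) the law of $(g,r^t)$ is continuous in $t$ in total variation;*

*(ii) $t\mapsto r^t$ is differentiable in $L^1$, with $\dot r^t_k=a^t_k(y^t,r^t_k)$ for functions $a_k^t$ that are nondecreasing in their first argument.*

*Then $V(g,r^0)\le V(g,r^1)$.*

*Proof.* Take $\theta=\theta_\delta$, and let $\Psi(t)$ be the value $C_0$ of (3) for the observations $r^t$. It suffices to show that $\Psi$ is nondecreasing, and then let $\delta\to0$.

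*Step 1: a variational formula.* For arbitrary bounded Borel functions $c_n=c_n(r_{1:n})$, $1\le n<N$, define functions $R_n=R_n^c(g,r)$ by
$$R_{N-1}=g_N,\qquad R_{n-1}=g_n+\theta(c_n)+\theta'(c_n)(R_n-c_n). \tag{5}$$
We have $\theta'\ge0$ and $\theta(c)+\theta'(c)(a-c)\le\theta(a)$. Backward induction therefore gives $E[R_n\mid\mathcal F_n]\le C_n$, with equality when the $c_n$ are the true continuation values. Thus
$$\Psi(t)=\max_c E\,R_0^c(g,r^t).$$
The true continuation values are bounded uniformly in $t$. So the maximum may be restricted to a family on which $R_0^c$ is uniformly bounded. By (i), $\Psi$ is continuous.

*Step 2: differentiation with the policy fixed.* Fix $t<1$, and let $c$ be the true continuation values at $t$. Put $J(t')=E\,R_0^c(g,r^{t'})$, so that $J\le\Psi$ and $J(t)=\Psi(t)$.

By Lemma 8, $R_0^c$ is $C^1$ in $r$ with uniformly bounded gradient. By (ii), we may therefore differentiate $J$ under the expectation. With $\dot c_n=\sum_{k\le n}\partial_kc_n\,\dot r_k$, equation (5) gives $\dot R_{N-1}=0$ and
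$$\dot R_{n-1}=\theta''(c_n)\,\dot c_n\,(R_n-c_n)+\theta'(c_n)\dot R_n .$$
Unroll this recursion and condition the $n$th term on $\mathcal F_n$. Writing $\Gamma_{n,k}=E[(R_n-c_n)\dot r_k\mid\mathcal F_n]$, we obtain
$$J'(t)=\sum_{n=1}^{N-1}\sum_{k=1}^nE\Big[\Big(\prod_{j=1}^{n-1}\theta'(c_j)\Big)\theta''(c_n)\,\partial_kc_n\;\Gamma_{n,k}\Big]. \tag{6}$$

*Step 3: the sign.* By (3) and (5),
$$R_n-c_n=(H_n-c_n)+\theta'(c_{n+1})(R_{n+1}-c_{n+1}),$$
where the last term is absent for $n=N-1$. Hence, for $k\le n$,
$$\Gamma_{n,k}=\operatorname{Cov}(H_n,\dot r_k\mid\mathcal F_n)+E[\theta'(c_{n+1})\Gamma_{n+1,k}\mid\mathcal F_n].$$
The covariance is nonnegative by (ii) and (4). Backward induction gives $\Gamma_{n,k}\ge0$.

Every factor in (6) is now nonnegative, so
$$\liminf_{h\downarrow0}\frac{\Psi(t+h)-\Psi(t)}h\ge J'(t)\ge0 .$$
A continuous function with this property at every $t<1$ is nondecreasing. ∎

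### A.3 Proof of Theorem 1

**(a) ⇒ (b).** We prove that
$$V(g,x+\tilde\epsilon)\le V(g,x+\epsilon) \tag{7}$$
whenever each $g_n$ is a nondecreasing Lipschitz function of $x=x_{1:N}$.

By Lemma 7, we may replace $x$ by a vector with an $\mathrm{MTP}_2$ density, clip the payoffs, and convolve both noise laws with $k_\eta$. Both problems are then regular. Translating the noise does not change the filtration, so we take both medians to be zero.

Let $f,\tilde f$ be the noise densities and $Q,\tilde Q$ their quantile functions. We interpolate the profiles $I=f\circ Q$ and $\tilde I=\tilde f\circ\tilde Q$, whose concavity characterizes log-concavity [17].

Since $I'=\ell\circ Q$, the profile $I$ is positive, concave and $C^1$ on $(0,1)$, with bounded derivative. It tends to zero at both ends. The same holds for $\tilde I$. Since $Q'=1/I$, condition (a) says that $\tilde I\le I$. Set
$$I_t=(1-t)\tilde I+tI,\qquad Q_t(p)=\int_{1/2}^p\frac{dw}{I_t(w)} .$$
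Uniformly in $t$, the value $I_t(p)$ lies between two positive multiples of $\min(p,1-p)$. So $Q_t$ maps $(0,1)$ onto $\mathbb R$. Its inverse $F_t$ has density $f_t=I_t\circ F_t$, which is regular because $(\log f_t)'=I_t'\circ F_t$.

Take $y^t=x$ and $r^t_k=x_k+Q_t(u_k)$, where the $u_k$ are iid uniform and independent of $x$. The densities $f_t$ are pointwise continuous in $t$. Scheffé's lemma and Lemma 7 therefore give hypothesis (i) of Lemma 9. Next,
$$\partial_tQ_t(p)=-\int_{1/2}^p\frac{I(w)-\tilde I(w)}{I_t(w)^2}\,dw .$$
This is nonincreasing in $p$. Its modulus is at most a constant times the integrable function $|\log(p(1-p))|$, uniformly in $t$. So $r^t$ is differentiable in $L^1$, with
$$\dot r^t_k=(\partial_tQ_t)\big(F_t(r^t_k-x_k)\big),$$
which is nondecreasing in $x_k$. Lemma 9 now gives (7).

Take $g_n=\gamma^{n-1}(x_n-\lambda)$ and let $N\to\infty$. This orders the two functions $W$, and hence their zeros, proving (b).

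For the filtering statement of Section 4.2, take $N=n+1$, $g_1=\dots=g_n=0$ and $g_{n+1}=x_n-\lambda$. Then $V=E(E[x_n\mid\mathcal F_n]-\lambda)^+$. The two posterior means have the same expectation, so (7) for all $\lambda$ is the convex order.

**(b) ⇒ (c).** Constant states are affiliated.

**(c) ⇒ (a).** We return to the original, unsmoothed noises, and let $F$ be the distribution function of $\epsilon$. If (a) fails, there are $p<q$ in $(0,1)$ with
$$0<d:=\tilde Q(q)-\tilde Q(p)<Q(q)-Q(p).$$
Put $z=Q(q)$ and $\kappa=f(z-d)/f(z)$. Since $Q(p)<z-d<z$, we have $0<\kappa<\infty$ and $F(z-d)>p$. For a density $h$, define
$$D(h)=\int\big(h(r-d)-\kappa h(r)\big)^+dr .$$
By log-concavity, $f(r-d)-\kappa f(r)$ is nonpositive for $r<z$ and nonnegative for $r>z$. Therefore
$$D(f)=1-F(z-d)-\kappa(1-q)<1-p-\kappa(1-q)\le D(\tilde f).$$
The last inequality comes from integrating over $r>\tilde Q(q)$.

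Give a constant state the values $-d/2$, $d/2$ and $M\operatorname{sign}(\kappa-1)$, with masses proportional to $\kappa$, $1$ and $|\kappa-1|d/(2M)$. This prior has mean zero. As $M\to\infty$, the third atom's contribution to the integrand of $b_1$ is translated off to infinity. With noise density $h$ we thus have
$$b_1\to\frac{d}{2(1+\kappa)}\big(D(h)+(\kappa-1)^+\big).$$
For large $M$, the value $b_1$ is strictly larger under $\tilde f$ than under $f$. By (2), so is the bonus for small $\gamma$. This contradicts (c). ∎

### A.4 Proof of Lemma 3

Translate so that $Ex_1=E\tilde x_1=0$. With $u$ uniform, write $x_1=Q(u)$ and $\tilde x_1=Q(u)+\Delta(u)$, where $\Delta$ is nondecreasing and has mean zero. Use the same later innovations and the same noise for both arms. Then $\tilde x_n=x_n+\Delta(u)$ and $\tilde r_n=r_n+\Delta(u)$.

*Step 1: the observations become more useful.* For $g_n=\gamma^{n-1}(\tilde x_n-\lambda)$, we claim that
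$$V(g,r)\le V(g,\tilde r)=\tilde W_N(\lambda). \tag{8}$$
By Lemma 7, we may add $\eta u$ to both first states, which makes $Q$ strictly increasing. We may also replace zero innovations by small uniform ones, make the noise regular, and clip the payoffs.

Put $y^t_n=x_n+t\Delta(u)$ and $r^t_n=y^t_n+\epsilon_n$. Each $y^t$ is a random walk with a log-concave innovation density, so it has an $\mathrm{MTP}_2$ density. Since $Q+t\Delta$ is strictly increasing, $u=G_t(y_1^t)$, where $G_t$ is the distribution function of $y_1^t$. Hence
$$\tilde x_n=y_n^t+(1-t)\Delta(G_t(y_1^t))\qquad\text{and}\qquad \dot r^t_k=\Delta(G_t(y_1^t))$$
are nondecreasing functions of $y^t$. The problems are therefore regular and satisfy hypothesis (ii) of Lemma 9. Hypothesis (i) follows from Lemma 7. This proves (8), which passes to $N=\infty$ by summability.

*Step 2: a monotone optimal rule.* Call a rule *monotone* if $\{\tau>n\}=\{r_{1:n}\in D_n\}$ for upward-closed Borel sets $D_n$ with $D_{n+1}\subset D_n\times\mathbb R$. We claim that $W_N(\lambda)$ is attained by a monotone rule, for each $N\le\infty$.

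By Lemma 8, regular problems have monotone optimal rules. Lemma 7 and truncation of the horizon then give a maximizing sequence of monotone rules for $W_N(\lambda)$, with sets $D_n^j$. Pass to a subsequence along which the indicators of these sets converge at all rational points, for all $n$. The sets $D_n=\liminf_jD_n^j$ define a monotone rule.

On $D_n$ the indicators tend to one. A point outside $\overline{D_n}$ lies below a rational point outside $D_n$, so there the indicators tend to zero. The boundary of an upward-closed set is Lebesgue-null, since it meets each line parallel to $\mathbf 1=(1,\dots,1)$ at most once. As $r_{1:n}$ has a density, dominated convergence shows that the limiting rule is optimal.

*Step 3: the payoffs become larger.* Let $\tau$ be this rule. The function $\pi_n(a)=P(\tau>n\mid x_1=a)$ is nondecreasing, because raising $x_1$ raises every observation. Using $\tau$ on the left of (8) gives
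$$\tilde W_N(\lambda)\ge W_N(\lambda)+\sum_{n\ge1}\gamma^n\operatorname{Cov}\big(\Delta(u),\pi_n(Q(u))\big)\ge W_N(\lambda) \tag{9}$$
for $N\le\infty$, by Chebyshev's inequality. Hence $\tilde B\ge B$.

*Step 4: strictness.* Suppose $\Delta$ is not constant. By the weak inequality, it suffices to compare $Q+\Delta/2$ with $Q+\Delta$. So we may assume that $x_1$ is not constant.

Let $c$ be a median of $r_1$, and let $F$ be the distribution function of the noise. The variable $1-F(c-x_1)$ has mean $1/2$. It is not constant, since $F$ is strictly increasing wherever $0<F<1$. Thus
$$b_1\ge\operatorname{Cov}\big(x_1,1-F(c-x_1)\big)>0,$$
and $B>0$ by (2).

Take $N=\infty$ and $\lambda=B$ in Step 3. Every deterministic rule has negative expected payoff, whereas $\tau$ attains $W(B)=0$. So $0<P(\tau>n)<1$ for some $n$.

The vector $e=r_{1:n}-x_1\mathbf 1$ is independent of $x_1$, and has a density and convex support. Define
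$$\alpha(e)=\inf\{a:a\mathbf 1+e\in D_n\}.$$
This function is finite and 1-Lipschitz in the maximum norm, and $\alpha(e+b\mathbf 1)=\alpha(e)-b$. Hence $\alpha(e)$ has no atoms, and its support is an interval. Its distribution function is $\pi_n$, which is therefore strictly increasing wherever $0<\pi_n<1$.

Since $0<E\pi_n(x_1)<1$ and $x_1$ is not constant, $\pi_n(x_1)$ is not constant. The $n$th covariance in (9) is then positive. So $\tilde W(B)>0$, and $\tilde B>B$. ∎

### A.5 Proofs of Theorem 2 and Corollary 4

Fix $\lambda$ and the noise. Write $W_N(\mu;\xi)$ for the value when $x_1\sim\mu$ and the later innovations are distributed as $\xi$. We claim that
$$W_N(\mu;\xi)\le W_N(\mu;\tilde\xi)\quad\text{for every log-concave }\mu. \tag{10}$$
For $N=1$ the two sides agree. For $N>1$, let $\nu$ be the posterior of $x_1$ given $r_1$. Its distribution does not involve the later innovations, and
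$$W_N(\mu;\xi)=Ex_1-\lambda+\gamma E\big[W_{N-1}(\nu*\xi;\xi)^+\big].$$

By Bayes' formula, $\nu$ is almost surely log-concave. By (F1) and (F2), the laws $\nu*\xi$ and $\nu*\tilde\xi$ are log-concave and satisfy $\nu*\xi\preceq\nu*\tilde\xi$. They also have the same mean. Applying (9) and then the induction hypothesis gives
$$W_{N-1}(\nu*\xi;\xi)\le W_{N-1}(\nu*\tilde\xi;\xi)\le W_{N-1}(\nu*\tilde\xi;\tilde\xi).$$
This proves (10), which passes to $N=\infty$.

Now change the innovations in two stages. First replace only $\xi_1$ by $\tilde\xi_1$. By (F2), $x_0+\xi_1\preceq x_0+\tilde\xi_1$. If the innovation laws differ, then $Q_{\tilde\xi}-Q_\xi$ is nondecreasing and not constant, so Chebyshev's inequality gives $\operatorname{Var}\tilde\xi>\operatorname{Var}\xi$. The two first states are then not translates, and Lemma 3 shows that the bonus rises strictly. Next replace all later innovations. By (10), the bonus does not fall. This proves Theorem 2.

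For Corollary 4(a), note that $aY\preceq bY$ whenever $0\le a\le b$. Apply Theorem 1 for $s$, Theorem 2 for $v$, and Lemma 3 with (F2) for $P$. For (b), the variable $\xi+\sqrt vZ$ is log-concave by (F1). Raising $v$ adds an independent variable to it, so (F2) and Theorem 2 apply. ∎

### A.6 Proof of Theorem 5

For the Gaussian arm, write the Kalman recursion as $m_n=m_{n-1}+K_n\zeta_n$. Here $\zeta_n=r_n-m_{n-1}$, and $K_n\in[0,1]$ is deterministic. The Gaussian pair $(x_n-m_{n-1},\zeta_n)$ is independent of $(w,r_{1:n-1})$, and $E[x_n-m_{n-1}\mid\zeta_n]=K_n\zeta_n$.

Let $\tilde r_n=r_n+w_n$ generate the filtration $\tilde{\mathcal F}_n$. Put $M_n=E[x_n+w_n\mid\tilde{\mathcal F}_n]$ and $M_0=m_0$. Since $w$ is an independent mean-zero martingale,
$$E[x_n+w_n\mid\tilde{\mathcal F}_{n-1}]=E[M_n\mid\tilde{\mathcal F}_{n-1}]=M_{n-1}.$$
With $A_n=m_{n-1}+w_n$, we have $\tilde r_n=A_n+\zeta_n$ and
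$$M_n=E[A_n+K_n\zeta_n\mid\tilde{\mathcal F}_n]=K_n\tilde r_n+(1-K_n)E[A_n\mid\tilde{\mathcal F}_n].$$

Condition on $\tilde{\mathcal F}_{n-1}$. Then $A_n$ and $\zeta_n$ are independent, so $\zeta_n\preceq\tilde r_n$ by (F2). Also, $E[A_n\mid\tilde{\mathcal F}_n]$ is nondecreasing in $\tilde r_n$, since its derivative is $\operatorname{Var}(A_n\mid\tilde{\mathcal F}_n)/\operatorname{Var}\zeta_n$.

It follows that $M_n$ is conditionally distributed as $U+\psi(u)$. Here $u$ is uniform, $U=M_{n-1}+K_nQ_{\zeta_n}(u)$, and $\psi$ is nondecreasing with mean zero. For convex Lipschitz $h$, we have $h(U+\psi)\ge h(U)+h'_+(U)\psi$. The last term has nonnegative mean by Chebyshev's inequality. Hence
$$E[h(M_n)\mid\tilde{\mathcal F}_{n-1}]\ge E\,h(a+K_n\zeta_n)\big|_{a=M_{n-1}}. \tag{11}$$

For horizon $N$, the continuation values of the Gaussian arm are $c_n(m_n)$, where
$$c_{N-1}(a)=\gamma^{N-1}(a-\lambda),\qquad c_{n-1}(a)=\gamma^{n-1}(a-\lambda)+E\big[c_n(a+K_n\zeta_n)^+\big].$$
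Each $c_n$ is convex and Lipschitz. By (3), (11) and backward induction, the continuation values of the perturbed arm are at least $c_n(M_n)$. At $n=0$ this gives $\tilde W_N(\lambda)\ge W_N(\lambda)$. Let $N\to\infty$ and compare zeros. ∎

## Appendix B. Proof of Proposition 6

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In (a)–(c), the noise is $N(0,1)$ and $x_1$ is symmetric. Then $E[x_1\varphi(r-x_1)]$ has the sign of $r$, so
$$b_1=E\,h(x_1),\qquad h(x)=x\Phi(x),\qquad h''(x)=(2-x^2)\varphi(x).$$
By (2), it suffices to show that $b_1$ strictly decreases.

**(a)** Take $x_0=0$ and $\xi\sim N(0,1)$. Let $\chi\ge0$ be smooth, even and nonzero, with compact support in $\{2<|x|<3\}$. For small $\eta>0$, the function $\varphi+\eta\chi''$ is a symmetric log-concave density. Let $\tilde\xi$ have this density. Integration by parts gives
$$E\psi(\tilde\xi)-E\psi(\xi)=\eta\int\psi''\chi .$$
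This is nonnegative for convex $\psi$, with $\psi''$ read as a measure, so $\tilde\xi$ is a mean-preserving spread of $\xi$. It is negative for $\psi=h$.

**(b), (c)** Let the two-valued variable be uniform on $\{-2,2\}$. Then $x_1$ is this variable plus $\sqrt wZ$, where $w=v$ in (b) and $w=P+v$ in (c). Since $h''$ is even,
$$\frac{db_1}{dw}=\tfrac12E\,h''(2+\sqrt wZ).$$
This is negative for all small $w$, because $h''$ is bounded and continuous and $h''(2)<0$.

**(d)** Let $\varphi_L$ be the $N(0,L^2)$ density, and take the noise density
$$f_L(r)=\frac{\varphi_L(r)(1+\cos r)}{1+e^{-L^2/2}} .$$
Then $b_n=\int\big(E[x_n\prod_{k\le n}f_L(r_k-x_k)]\big)^+dr$. For each $a$, we have $\|\varphi_L(\cdot-a)-\varphi_L\|_1\to0$ as $L\to\infty$. For fixed $n$ and $v$, dominated convergence therefore gives
$$b_n=\int S_n(r)^+\prod_{k\le n}\varphi_L(r_k)\,dr+o(1),\qquad S_n(r)=E\Big[x_n\prod_{k\le n}\big(1+\cos(r_k-x_k)\big)\Big].$$

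With $\Sigma=P+v$, we have $S_1(r)=\Sigma e^{-\Sigma/2}\sin r$, so $b_1\to\Sigma e^{-\Sigma/2}/\pi$. By (2),
$$\liminf_{L\to\infty}B|_{v=1}>0. \tag{12}$$

Now let $v\ge1$. Expand the product in $S_n$ in the exponentials $e^{i\langle j,x\rangle}$, $j\in\{-1,0,1\}^n$. The moduli of the coefficients sum to $2^n$, and the term $j=0$ contributes $Ex_n=0$.

For $j\ne0$, the innovation at the last nonzero index of $j$ enters $\langle j,x\rangle$ with coefficient $\pm1$. So $\sigma_j^2:=\operatorname{Var}\langle j,x\rangle\ge v$. Since $\sigma e^{-\sigma^2/2}$ decreases for $\sigma\ge1$,
$$\big|E[x_ne^{i\langle j,x\rangle}]\big|=\big|\operatorname{Cov}(x_n,\langle j,x\rangle)\big|\,e^{-\sigma_j^2/2}\le\sqrt{P+nv}\,\sqrt v\,e^{-v/2}.$$
We also have $b_n\le\sqrt{P+nv}$ for every $L$. Thus (2) gives
$$\limsup_{L\to\infty}B\le\sum_{n\ge1}\gamma^n\sqrt{P+nv}\;\min\{1,\,2^n\sqrt v\,e^{-v/2}\}.$$

Choose $\beta\in(0,1)$ with $2^\beta\gamma<1$. The inequality $\min(1,a)\le a^\beta$ shows that this sum tends to zero as $v\to\infty$. In view of (12), taking first $v'$ and then $L$ large proves (d). ∎
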